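\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\spn}{span}
\newcommand{\cB}{\mathcal{B}}\newcommand{\cD}{\mathcal{D}}\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cH}{\mathcal{H}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cS}{\mathcal{S}}\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}\newcommand{\cX}{\mathcal{X}}
\newcommand{\sA}{\mathsf{A}}\newcommand{\sG}{\mathsf{G}}\newcommand{\sK}{\mathsf{K}}
\newcommand{\sT}{\mathsf{T}}\newcommand{\sX}{\mathsf{X}}
\newcommand{\la}{\mathsf{a}}\newcommand{\lb}{\mathsf{b}}\newcommand{\ld}{\mathsf{d}}
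\newcommand{\lf}{\mathsf{f}}\newcommand{\lh}{\mathsf{h}}\newcommand{\lr}{\mathsf{r}}
\newcommand{\ls}{\mathsf{s}}\newcommand{\lw}{\mathsf{w}}
\newcommand{\Err}{\mathscr{E}}
\newcommand{\Etest}{\mathscr{E}_{\texttt{test}}}
\newcommand{\Eamp}{\mathscr{E}_{\texttt{AMP}}}
\newcommand{\gen}{\boldsymbol{\sigma}}
\newcommand{\lto}{\rightsquigarrow}
\renewcommand{\epsilon}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[Optimal feature learning by gradient descent]{Gradient descent on multi-layer neural networks learns the features of Bayes-optimal message passing}
\author{Claude}
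\date{Autonomous unpublished manuscript}
\keywords{approximate message passing, feature learning, generalization error, gradient descent, multi-index model, state evolution}

\begin{abstract}
When the sample size and the dimension grow proportionally, state evolution describes gradient descent on a neural network exactly, but it has not revealed how good the learned features are. We determine this for Gaussian multi-index data. Take a fully connected network with at least two hidden layers and an activation such as ReLU or $\tanh$. Initialize it at random in the maximal update parametrization, with small first-layer weights. Train all layers by full-batch gradient descent, and refit the last layer on a vanishing fraction of held-out samples.

We prove that, as the width grows, the test error follows the state evolution of Bayes approximate message passing (AMP) after the first two steps. Hence $t+2$ gradient steps are at least as good as $t$ steps of the optimal first order method, for every link function and every sampling ratio. As $t$ grows, the error tends to that of Bayes AMP, which is the Bayes risk outside the hard phase. The network is given no information about the link, the limit does not depend on the depth, the activation or the learning rates, and a width independent of the dimension suffices for any fixed accuracy.

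The reason is a universality property of training: the output of every rotation-equivariant first order method is approximated by a positive fraction of the first-layer neurons. We derive it from an operator form of state evolution in which Gaussian randomness of full support is passed forward and backward through the layers.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Overview}
We observe $m$ independent samples from the multi-index model
\begin{align}\label{def:model}
Y_i=\varphi_\ast(\mu_\ast^\top X_i,\xi_i),\qquad (X_i,\xi_i)\sim \cN(0,I_n)\otimes \cN(0,1),\quad i\in[m].
\end{align}
The signal $\mu_\ast\in\R^{n\times k}$ and the link $\varphi_\ast$ are unknown, $k$ is fixed, and $m/n\to\phi\in(0,\infty)$. We fit the $L$-layer network $f=h_L:\R^n\to\R$ of width $q$ given by
\begin{align}\label{def:net}
h_1(x)=W_1^\top x+b_1,\qquad h_\alpha(x)=W_\alpha^\top\sigma(h_{\alpha-1}(x))+b_\alpha,\quad \alpha\in[2:L],
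\end{align}
by gradient descent on the empirical risk.

Han and Imaizumi \cite{HI25} derived a state evolution for multi-layer networks of fixed width on single-index data. It expresses the test error at each iteration as a Gaussian integral. They left open how this error depends on the iteration, the width and the depth, and what it implies about the number of samples that training needs. In the proportional regime, the sharp form of the problem is the following.

\medskip
\noindent\textbf{Question.} \emph{How much of the information in the data do the features learned by gradient descent capture? Can a randomly initialized network compete with the best algorithm that is told the model?}
\medskip

The benchmark is Bayes approximate message passing (AMP), whose nonlinearities are computed from the true link. It is optimal among first order methods with a given number of iterations \cite{CMW20,MWu22,TDD24}, and it attains the Bayes risk outside a hard phase \cite{BKM19,AMB18}. Three lines of work bear on how neural networks compare with it.
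\begin{enumerate}
\item[(R1)] (\emph{Sample complexity}). Two-layer networks learn many low-dimensional targets from $\widetilde O(n)$ samples, especially if samples are reused \cite{DTA24,LOSW24,ADK24,KJW26}. These results identify the learnable directions or the order of the sample size. They do not give the optimal error at a given $\phi$.
\item[(R2)] (\emph{Exact asymptotics}). The error is known exactly after one gradient step followed by a refit of the last layer \cite{BES22,CPD24}, and implicitly for a bounded number of steps \cite{CCM21,HI25}. Sharp comparisons have pointed to a gap. For phase retrieval, Montanari and Wang \cite{MWa26} predict the threshold $\phi\approx6$ for a one-neuron network, against the algorithmic threshold $1/2$, and ask how this gap depends on the architecture.
\item[(R3)] (\emph{Emulation}). Gradient descent can simulate other learning algorithms if the network and its initial weights are built to encode them \cite{AS23,AKM21}. Such constructions do not apply to a fully connected network with random weights.
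\end{enumerate}
We show that for the features of wide networks with at least two hidden layers, the gap to Bayes AMP is at most two iterations.

\subsection{The error of the learned features}
Bayes AMP is described by overlap matrices $Q^\ast_0=0$, $Q^\ast_{t+1}=\sT(Q^\ast_t)$, and its test error after $t$ iterations is $\Err(Q_t^\ast)$; see Definition \ref{def:amp}. Train all layers of \eqref{def:net} for $t$ steps, in the maximal update parametrization of \cite{YH21} and from a small first layer. Then refit the last layer by ridge regression with penalty $\lambda$ on $m_0$ held-out samples, where $m_0\to\infty$ arbitrarily slowly. Let $\Etest^{(t)}(\lambda)$ be the resulting test error. Theorem \ref{thm:error} shows that for $L\geq3$ and $t\geq3$,
\begin{align}\label{eq:intro}
\lim_{\lambda\downarrow0}\lim_{n,q\to\infty}\Etest^{(t)}(\lambda)=\Err(Q_t),\qquad Q_t=\sT(Q_{t-1}),\qquad Q^\ast_{t-2}\preceq Q_t\preceq Q_t^\ast .
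\end{align}
No relation between $q$ and $n$ is required, so the result covers the large finite widths of \cite{HI25} as well as proportional and larger widths.

From the third step on, each gradient step improves the features by exactly one iteration of Bayes AMP. The depth, the activation, the loss and the learning rates enter \eqref{eq:intro} only through the $k\times k$ matrix $Q_2$, and their effect vanishes as $t\to\infty$. To our knowledge, this is the first proof that gradient training of a randomly initialized network reaches the Bayes AMP error for general links.

\subsection{A further implication: What the neurons compute}
Theorem \ref{thm:neurons} explains how a network can match an algorithm built from a link that it does not know. Fix any method that alternates $s$ times between multiplication by $X^\top$, multiplication by $X$, and Lipschitz operations on individual samples. After $s+2$ or more gradient steps, a positive fraction of the columns of $W_1$ lie within distance $\epsilon$ of the output of that method. One training run thus carries out all such methods, and the last layer only has to select among them.

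\subsection{Proof techniques}
We represent each large Gaussian matrix, whether the data or a hidden weight matrix, by the sum of a Gaussian isometry and the adjoint of another. Since the first layer starts near zero, the whole trajectory is approximated by finite sums of products of a vector indexed by samples and a vector indexed by neurons. This gives a single limit for all rates of growth of the width.

Two mechanisms operate in this limit. On the sample side, two steps make each training label a measurable function of the first-layer pre-activations of its own sample. On the neuron side, each forward and backward pass probes the initial hidden weights in new directions and so produces new Gaussian randomness. We show inductively that this randomness has full support in an infinite-dimensional space of functions of the sample. The law of a first-layer neuron therefore fills the whole space that one more multiplication by $X^\top$ can reach. Projecting the signal on that space gives the map $\sT$.

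\subsection{Further related literature}
Our only input from state evolution theory is the tensor program master theorem \cite{Yan20}. The infinite-width dynamics for a fixed data set were derived in \cite{YH21,BP22}, and operator descriptions of such limits appear in \cite{CCFF24,MU26}.

The closest precursor of our support argument is \cite{CYZG25}. It shows that the infinite-width features of finitely many inputs stay linearly independent during training, by propagating non-degeneracy of the forward and backward Gaussian processes. Preservation of full support also drives the global convergence results of \cite{NP23}. Here the number of inputs diverges with the dimension, the support is a proper subspace that grows at each step, and the main task is to identify it.

That reusing samples lets gradient descent transform the labels was discovered in \cite{DTA24,LOSW24,ADK24}; Proposition \ref{prop:memory} is a strong form of this effect. Theorem \ref{thm:neurons} is related in spirit to the lottery ticket theorem of \cite{MYSS20}, in which a random network contains a given function rather than a given learning algorithm.

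\subsection{Organization}
Section \ref{sec:prelim} defines the training procedure and the benchmark, and Section \ref{sec:main} states the results. Section \ref{sec:operator} constructs the limit dynamics, Section \ref{sec:limit} analyzes it, and Section \ref{sec:proofs} completes the proofs. We write $\preceq$ for the positive semidefinite order, $\odot$ for the entrywise product, and $\gen(\cdot)$ for the generated $\sigma$-field, completed by null sets.

\section{Preliminaries: Gradient descent and the benchmark}\label{sec:prelim}

\subsection{Gradient descent}
The loss $\ell(y,f)$ is the squared loss $(y-f)^2/2$ or, for labels in $\{0,1\}$, the cross-entropy loss. In both cases $-\partial_f\ell(y,f)=y-\kappa(f)$, with $\kappa$ the identity or the logistic function.

We run gradient descent on $m^{-1}\sum_i\ell(Y_i,f(X_i))$. At step $t$, the learning rates of $W_1$, of $W_\alpha$ with $1<\alpha<L$, and of $W_L$ are $q\eta_1^{(t)}$, $\eta_\alpha^{(t)}$ and $\eta_L^{(t)}/q$. The hidden bias $b_\alpha$ has rate $q\eta_\alpha^{(t)}$, and the scalar output bias $b_L$ has rate $\eta_0^{(t)}$.

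Let $X\in\R^{m\times n}$ be the data matrix, $H_\alpha\in\R^{m\times q}$ the pre-activations on the training set, $S_\alpha=\sigma(H_\alpha)$ and $a=qW_L$. The residual is $r=Y-\kappa(S_{L-1}a/q+b_L)$, and back-propagation computes
\begin{align*}
D_{L-1}=\sigma'(H_{L-1})\odot(ra^\top),\qquad D_{\alpha-1}=\sigma'(H_{\alpha-1})\odot(D_\alpha W_\alpha^\top).
\end{align*}
With the index $t$ suppressed, one step reads
\begin{equation}\label{def:gd}
\begin{aligned}
W_1&\leftarrow W_1+\frac{\eta_1}{m}X^\top D_1,&
W_\alpha&\leftarrow W_\alpha+\frac{\eta_\alpha}{mq}S_{\alpha-1}^\top D_\alpha,&
a&\leftarrow a+\frac{\eta_L}{m}S_{L-1}^\top r,\\
b_\alpha&\leftarrow b_\alpha+\frac{\eta_\alpha}{m}D_\alpha^\top\mathbf 1,&
b_L&\leftarrow b_L+\frac{\eta_0}{m}r^\top\mathbf 1.
\end{aligned}
\end{equation}
After $t$ steps, the feature map is $F_t(x)=q^{-1/2}\sigma(h_{L-1}^{(t)}(x))$. Given $m_0$ further samples $(X_i',Y_i')$ from \eqref{def:model}, let $\hat\beta$ minimize
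\begin{align*}
\frac1{m_0}\sum_{i\in[m_0]}\big(Y_i'-\beta^\top F_t(X_i')\big)^2+\lambda\|\beta\|^2 .
\end{align*}
We set $\Etest^{(t)}(\lambda)=\E_{\mathrm{new}}(Y_{\mathrm{new}}-\hat\beta^\top F_t(X_{\mathrm{new}}))^2$, the expectation being over a new sample only.

\subsection{The Bayes AMP recursion}
\begin{definition}\label{def:amp}
For $0\preceq Q\prec I_k$, let $B\sim\cN(0,Q)$, $Z-B\sim\cN(0,I_k-Q)$ and $\xi\sim\cN(0,1)$ be independent. Put $Y=\varphi_\ast(Z,\xi)$ and $M=(I_k-Q)^{-1}(Z-B)$, and define
\begin{gather*}
\Phi(Q)=\E\big(\E[M|Y,B]\E[M|Y,B]^\top\big),\qquad \sT(Q)=I_k-(I_k+\phi\,\Phi(Q))^{-1},\\
\Err(Q)=\E(Y-\E[Y|B])^2 .
\end{gather*}
Let $Q_0^\ast=0$, $Q^\ast_{t+1}=\sT(Q_t^\ast)$ and $\Eamp=\lim_t\Err(Q_t^\ast)$.
\end{definition}

This is the state evolution of Bayes AMP under a Gaussian prior on $\mu_\ast$ \cite{AMB18,TDD24}. The limit exists by the following standard fact.

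\begin{lemma}\label{lem:mono}
The maps $\Phi$ and $\sT$ are nondecreasing, and $\Err$ is nonincreasing.
\end{lemma}
\begin{proof}
For $Q\preceq Q'$, take $B$, $B'-B$ and $Z-B'$ independent. Gaussian regression gives $\E[M'|Z,B,\xi]=M$. Since $\E[M'|Y,B,B']=\E[M'|Y,B']$, we obtain $\E[M|Y,B]=\E[\E[M'|Y,B']\,|\,Y,B]$. Likewise $\E[Y|B]=\E[\E[Y|B']\,|\,B]$. Now apply Jensen's inequality.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Assumptions}
\begin{assumption}\label{assump}
The depth $L\geq3$, the link, the activation, the initial output bias $b_L^{(0)}$ and the learning rates $\eta_\alpha^{(t)}>0$ are fixed, and the following hold.
\begin{enumerate}
\item[(A1)] $n,m,q,m_0\to\infty$ and $m/n\to\phi\in(0,\infty)$.
\item[(A2)] $\mu_\ast^\top\mu_\ast\to I_k$, and $\varphi_\ast$ is measurable with at most polynomial growth.
\item[(A3)] $\sigma$ is Lipschitz, not affine, and $C^1$ outside a finite set, on which $\sigma'$ is given arbitrary values. Either $\sigma$ is constant on no interval, or $\sigma(x)-x_+=o(|x|)$ as $|x|\to\infty$.
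\item[(A4)] The entries of $\sqrt q\,W_\alpha^{(0)}$ $(1<\alpha<L)$, of $qW_L^{(0)}$ and of $b_\alpha^{(0)}$ $(\alpha<L)$ are i.i.d.\ $\cN(0,1)$, and $\|W_1^{(0)}\|_F^2/q\to0$ in probability. The initialization is independent of the data.
\item[(A5)] For the squared loss only: for each $t$, the vector $(b_L^{(0)},\eta_0^{(0)},\ldots,\eta_0^{(t-1)})$ lies outside the Lebesgue null set of Lemma \ref{lem:generic}.
\end{enumerate}
\end{assumption}

\begin{remark}
We comment on these conditions.
\begin{enumerate}
\item Under (A1) one may take $m_0=o(m)$, so the held-out samples do not change $\phi$.
\item (A3) holds for ReLU, leaky ReLU, GELU, softplus, $\tanh$ and the sigmoid.
\item For $q\ll n$, the first-layer variance $q/n^2$ prescribed in \cite{YSB23} satisfies (A4). Corollary \ref{cor:finite} also allows variance $s/n$ with a small constant $s$.
\item (A5) prevents a positive fraction of the residuals from being exactly zero in the limit. It concerns only the scalar $b_L$, and holds almost surely once its initial value and rates receive arbitrarily small independent perturbations with a density. All other rates are unrestricted.
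\end{enumerate}
\end{remark}

\subsection{Test error}
\begin{theorem}\label{thm:error}
Suppose Assumption \ref{assump} holds. There are deterministic matrices $(Q_t)_{t\geq2}$ with
\begin{align*}
0\preceq Q_2\preceq Q_2^\ast,\qquad Q_{t+1}=\sT(Q_t),
\end{align*}
such that the following holds for each $t\geq3$. For every $\lambda>0$, the error $\Etest^{(t)}(\lambda)$ converges in probability to a constant $e_t(\lambda)$, and
\begin{align*}
\Err(Q_t^\ast)\ \leq\ \lim_{\lambda\downarrow0}e_t(\lambda)=\Err(Q_t)\ \leq\ \Err(Q_{t-2}^\ast).
\end{align*}
In particular, $\lim_{t\to\infty}\lim_{\lambda\downarrow0}e_t(\lambda)=\Eamp$.
\end{theorem}

Since $q$ may grow arbitrarily slowly, we obtain a statement at finite width.

\begin{corollary}\label{cor:finite}
Keep Assumption \ref{assump}, except for its conditions on $q$ and $\|W_1^{(0)}\|_F$. For every $\epsilon>0$ and every large enough $t$, there are $\lambda,s>0$ and $q_0$ such that, for each fixed $q\geq q_0$ and $\|W_1^{(0)}\|_F^2\leq sq$,
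\begin{align*}
\limsup_{n\to\infty}\Prob\big(\Etest^{(t)}(\lambda)>\Eamp+\epsilon\big)\leq\epsilon .
\end{align*}
\end{corollary}

\begin{remark}[Bayes optimality]
Let $k=1$ and $\mu_\ast\sim\cN(0,I_n/n)$, a case covered by conditioning on $\mu_\ast$. Under the regularity conditions of \cite{BKM19}, the smallest test error of any estimator converges to $\Err(\rho_{\mathrm{B}})$, where $\rho_{\mathrm{B}}$ is the optimizer of the replica-symmetric potential. The hard phase is the set of $\phi$ for which $\rho_{\mathrm{B}}\neq\lim_tQ_t^\ast$. Outside it, $\Eamp$ is the Bayes risk. No estimator then improves on the network, even if it knows the link and has unlimited computing time.
\end{remark}

\subsection{Structure of the first layer}
An \emph{equivariant first order method with $s$ rounds} computes
\begin{align}\label{def:fom}
V_j=m^{-1}X^\top g_j(Y,XV_1,\ldots,XV_{j-1})\in\R^{n\times d},\qquad j\in[s],
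\end{align}
where $d$ is fixed and the $g_j$ are fixed Lipschitz maps applied row by row. Its output $v\in\R^n$ is a fixed linear combination of the columns of $V_1,\ldots,V_s$.

We say that \emph{a positive fraction of neurons} have a property at time $t$ if, for some $p>0$, with probability tending to one at least $pq$ columns $w$ of $W_1^{(t)}$ have it.

\begin{theorem}\label{thm:neurons}
Suppose Assumption \ref{assump} holds, and fix $t\geq3$ and $\epsilon>0$.
\begin{enumerate}
\item For every equivariant first order method with at most $t-2$ rounds, a positive fraction of neurons satisfy $\|w-v\|\leq\epsilon$ at time $t$.
\item For every $u\in\R^k$, a positive fraction of neurons satisfy
$\|\mu_\ast^\top w-Q_tu\|+\big|\|w\|^2-u^\top Q_tu\big|\leq\epsilon$ at time $t$.
\end{enumerate}
\end{theorem}

For $k=1$, part (2) gives neurons whose squared cosine with the signal is close to $Q_t$. The next result compares $Q_t$ with the optimal spectral threshold $\phi_c$ of \cite{MM19}, defined by $\phi_c^{-1}=\E(\E[Z^2-1|Y])^2$.

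\begin{corollary}\label{cor:threshold}
Let $k=1$ and suppose $\E[Z|Y]$ is not almost surely zero. Then $Q_3>0$ for every $\phi>0$. If $\phi>\phi_c$, then $\rho=\lim_tQ_t$ satisfies
\begin{align*}
\frac{\rho}{1-\rho}\geq\frac{\phi-\phi_c}{14\,\phi_c^2}.
\end{align*}
\end{corollary}

The bound does not depend on the size of $\E[Z|Y]$. An arbitrarily small asymmetry of the link therefore suffices for a macroscopic overlap at every $\phi$ above the algorithmic threshold.

\begin{remark}[Scope]
The results have four limitations.
\begin{enumerate}
\item They concern the learned features. Without the refit, the network output need not be optimal; at fixed $t$ it barely moves if the rates are tiny.
\item The proof gives no bound on $q_0$, $1/p$ or $1/\lambda$, and these may be very large.
\item First-layer columns of initial norm one are not covered.
\item The number of steps is fixed as $n\to\infty$. If $\E[Z|Y]=0$ exactly, then $Q_t=Q_t^\ast=0$. We do not treat the $\log n$ time scale on which such links are learned \cite{MWa26,KJW26}.
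\end{enumerate}
\end{remark}

\section{Proof preliminaries: State evolution in operator form}\label{sec:operator}

\subsection{Programs and their limits}
We use the following index sets: $[m]$ for the samples, $[n]$ for the input coordinates, and one copy of $[q]$ for each hidden layer. Each carries the uniform probability measure. We add the \emph{test space} $\R^n\times\R$ of pairs $(x,\xi)$ with the standard Gaussian measure. Vectors and matrices are viewed as functions of one or two indices. In this section, norms and adjoints refer to the corresponding $L^2$ spaces.

Rotating $X$, $\mu_\ast$ and $W_1^{(0)}$ by an independent Haar matrix does not affect our claims. We may therefore assume that $\|\sqrt n\mu_\ast-\theta\|\to0$ in probability, where $\theta\in\R^{n\times k}$ is standard Gaussian and independent of $X$.

The \emph{initial vectors} are the columns of $\theta$, the training and test noises $\xi$, the hidden biases $b_\alpha^{(0)}$, and $a^{(0)}$. The \emph{basic operators} are $v\mapsto Xv/\sqrt n$ and $W_\alpha^{(0),\top}$ $(1<\alpha<L)$, their adjoints, and the isometry $v\mapsto\langle v,x\rangle/\sqrt n$ into the test space. All have operator norm $O_{\Prob}(1)$. A \emph{program vector} is obtained from the initial vectors by a fixed finite sequence of basic operators and entrywise Lipschitz functions of vectors on a common index set.

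To describe the limits, call a linear isometry between two $L^2$ spaces \emph{Gaussian} if its range consists of centered jointly Gaussian variables. Take probability spaces $\Omega$ (samples), $\Omega_0$ (coordinates) and $\Omega_1,\ldots,\Omega_{L-1}$ (neurons), and put $\cH=L^2(\Omega_0)$. Let them carry standard Gaussian variables $\xi$ on $\Omega$, $\mu=(\mu_1,\ldots,\mu_k)$ on $\Omega_0$, $\lb_\alpha^{(0)}$ on $\Omega_\alpha$ and $\la^{(0)}$ on $\Omega_{L-1}$, together with Gaussian isometries
\begin{gather*}
\sG:\cH\to L^2(\Omega),\qquad \Xi:L^2(\Omega)\to\cH,\\
\Gamma_\alpha:L^2(\Omega_{\alpha-1})\to L^2(\Omega_\alpha),\qquad \Lambda_\alpha:L^2(\Omega_\alpha)\to L^2(\Omega_{\alpha-1}),\qquad 1<\alpha<L.
\end{gather*}
On each space, the listed variables and the ranges of the isometries are mutually independent. Such a system exists: let each space be $\R^{\mathbb N}$ with the product Gaussian measure, and map orthonormal bases to disjoint families of coordinates. Define
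\begin{align}\label{def:ops}
\sX=\sG+\phi^{-1/2}\,\Xi^\ast,\qquad \sA_\alpha^{(0)}=\Gamma_\alpha+\Lambda_\alpha^\ast .
\end{align}
The \emph{limit} of a program vector is obtained by running the same program on these spaces. The columns of $\theta$ become $\mu$, and the basic operators become $\sX$, $\sA^{(0)}_\alpha$, their adjoints, and $\sG$ for the test space.

\begin{theorem}[Master theorem, \cite{Yan20}]\label{thm:master}
The joint distribution of finitely many program vectors on a common index set converges in probability, weakly and with second moments, to the joint law of their limits.
\end{theorem}

This is \cite[Theorem 2.10]{Yan20}, with its extension to rectangular matrices in the same paper, written in our notation. To see the correspondence, let $A=W_\alpha^{(0),\top}$. There, the limit of $Az$ is the sum of two terms. The first is Gaussian, with covariances given by the inner products of the inputs $z$; this is $\Gamma_\alpha z$. The second is $\sum_ic_iy_i$, where the $y_i$ are the earlier inputs of $A^\top$ and $\sum_j\langle y_i,y_j\rangle c_j=\langle\Lambda_\alpha y_i,z\rangle$. As $z$ is independent of $\Lambda_\alpha y$ for $y\perp\spn\{y_i\}$, this term is $\Lambda_\alpha^\ast z$. The same applies to $X$, whose adjoint $g\mapsto\sqrt nX^\top g/m$ has a Gaussian part of variance $\phi^{-1}\|g\|^2$. On the test space, the claim follows from the convergence of Gram matrices.

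\subsection{A calculus for limits}
A matrix is \emph{simple} if it is a fixed finite sum of tensor products of program vectors. Its limit is the corresponding sum in the $L^2$ space of the product. We write $M_n\lto M$ if for each $\epsilon>0$ there is a simple $P_n$ with limit $P$ such that
\begin{align*}
\|P-M\|\leq\epsilon,\qquad\Prob(\|M_n-P_n\|>\epsilon)\to0 .
\end{align*}
For vectors we use program vectors in place of simple matrices. By the triangle inequality, it suffices to find such approximations with $P_n\lto P$.

\begin{lemma}\label{lem:calculus}
Let $M_n\lto M$ and $M_n'\lto M'$ be vectors or matrices of compatible shapes.
\begin{enumerate}
\item Inner products converge in probability. The relation $\lto$ is preserved by linear combinations, basic operators, tensor products of vectors, and matrix products in which the shared index is integrated out.
\item $\chi(M_n,M_n')\lto\chi(M,M')$ for every Lipschitz $\chi$ applied entrywise.
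\item If $\chi$ is bounded, Borel, and continuous at almost every value of $M$, then $\chi(M_n)\odot M_n'\lto\chi(M)M'$.
\item The column norms of $M_n$, as a vector, converge in the sense of $\lto$ to those of $M$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1). These operations are bounded and linear or bilinear, so we may assume that the matrices are simple. The result is then a simple matrix up to scalar coefficients. These are inner products of program vectors, which converge by Theorem \ref{thm:master}.

(2). Again assume simplicity. The $(i,j)$ entry is then $\Psi(p(i),p'(j))$, where $p,p'$ are tuples of program vectors, $\Psi$ is continuous, and $|\Psi|\leq C(1+|p|)(1+|p'|)$. Approximate $\Psi$, in $L^2$ of the product of the two limit laws, by a finite sum $\Psi'$ of products of bounded Lipschitz functions. This defines a simple matrix. The product of the two empirical laws converges weakly, and its integral of $(1+|p|^2)(1+|p'|^2)$ converges. Hence its integral of $(\Psi-\Psi')^2$ converges too.

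(3). First let $\chi$ be bounded and Lipschitz, and let $c_R$ be truncation to $[-R,R]$. Then (2) applies to $\chi(M_n)\odot c_R(M'_n)$. The truncation error is at most $\|\chi\|_\infty\|M'_n-c_R(M'_n)\|$, whose limit tends to zero as $R\to\infty$. For general $\chi$, let $\chi_j^-\leq\chi\leq\chi_j^+$ be its $j$-Lipschitz envelopes, which converge to $\chi$ at its continuity points. Replacing $\chi$ by $\chi_j^+$ costs at most $\|(\chi_j^+-\chi_j^-)(M_n)\odot M_n'\|$. The limit of this quantity tends to zero as $j\to\infty$, by dominated convergence.

(4). The map to column norms is $1$-Lipschitz. For a simple matrix $\sum_lp_l\otimes p_l'$, the $j$-th column has norm $|C_n^{1/2}p'(j)|$, where $C_n$ is the convergent Gram matrix of the $p_l$.
\end{proof}

On $\Omega$, put $Z=\sG\mu$ and $Y=\varphi_\ast(Z,\xi)$. Both the training and the test labels converge to $Y$ in the sense of $\lto$. Indeed, this holds for Lipschitz links by Lemma \ref{lem:calculus}. A general link can be approximated by Lipschitz ones in Gaussian $L^2$. The error carries over to finite $n$ by (A2), dominated convergence and Chebyshev's inequality.

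\subsection{The limit dynamics}
From now on $\E$ denotes integration over $\Omega$. A \emph{field} is an element $z$ of $L^2(\Omega\times\Omega_\alpha)$. We regard it as a random element of $L^2(\Omega)$ defined on $\Omega_\alpha$, and write $z[\psi]=\E(z\psi)\in L^2(\Omega_\alpha)$ for $\psi\in L^2(\Omega)$. An operator acts on a field through the relevant variable.

\begin{definition}\label{def:limit}
Start from $\lw^{(0)}=0\in L^2(\Omega_1;\cH)$ and $\lb_L^{(0)}=b_L^{(0)}$. At each step, with $\ls_\alpha=\sigma(\lh_\alpha)$ and $1<\alpha<L$, compute
\begin{gather*}
\lh_1=\sX\lw+\lb_1,\qquad \lh_\alpha=\sA_\alpha\ls_{\alpha-1}+\lb_\alpha,\qquad \lf=\langle\la,\ls_{L-1}\rangle_{L^2(\Omega_{L-1})}+\lb_L,\\
\lr=Y-\kappa(\lf),\qquad \ld_{L-1}=\sigma'(\lh_{L-1})\,\lr\,\la,\qquad \ld_{\alpha-1}=\sigma'(\lh_{\alpha-1})\,\sA_\alpha^\ast\ld_\alpha .
\end{gather*}
Then update
\begin{gather*}
\lw\leftarrow\lw+\eta_1\sX^\ast\ld_1,\qquad \sA_\alpha\leftarrow\sA_\alpha+\eta_\alpha\E(\ld_\alpha\otimes\ls_{\alpha-1}),\qquad \la\leftarrow\la+\eta_L\ls_{L-1}[\lr],\\
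\lb_\alpha\leftarrow\lb_\alpha+\eta_\alpha\E\ld_\alpha\quad(1\leq\alpha<L),\qquad \lb_L\leftarrow\lb_L+\eta_0\E\lr .
\end{gather*}
The \emph{test fields} $\tilde\lh_\alpha$, $\tilde\ls_\alpha$ are given by the same forward pass with $\sG$ in place of $\sX$.
\end{definition}

All fields are square integrable, because $\sigma'$ is bounded and the updates of $\sA_\alpha$ are Hilbert--Schmidt.

\begin{lemma}\label{lem:generic}
For the cross-entropy loss, $\lr^{(t)}\neq0$ almost surely for all $t$. For the squared loss, and any values of the other rates, the same holds at time $t$ for Lebesgue almost every $(b_L^{(0)},\eta_0^{(0)},\ldots,\eta_0^{(t-1)})$.
\end{lemma}
\begin{proof}
In the first case $Y\in\{0,1\}$ and $\kappa\in(0,1)$. In the second, we prove inductively that $\Prob(\lr^{(t)}=0)=0$ and $\E\lr^{(t)}\neq0$. We have $\lr^{(0)}=R_0-b_L^{(0)}$ and $\lr^{(t)}=R_t-\eta_0^{(t-1)}\E\lr^{(t-1)}$, where $R_0$ does not depend on $b_L^{(0)}$ and $R_t$ does not depend on $\eta_0^{(t-1)}$. A random variable has countably many atoms. So, given good earlier parameters, only countably many values of the newest one fail. Fubini's theorem finishes the proof.
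\end{proof}

\section{Analysis of the limit dynamics}\label{sec:limit}

Throughout this section $\lr^{(t)}\neq0$ almost surely for all $t$. Put $\sK g=\sX\sX^\ast g+\E g$, so that
\begin{align}\label{eq:first}
\lw^{(t)}=\sum_{s<t}\eta_1^{(s)}\sX^\ast\ld_1^{(s)},\qquad \lh_1^{(t)}=\lb_1^{(0)}+\sum_{s<t}\eta_1^{(s)}\sK\ld_1^{(s)} .
\end{align}
By \eqref{def:ops},
\begin{align}\label{eq:K}
\sK g=\phi^{-1}g+\phi^{-1/2}\sG\Xi g+\sX\sG^\ast g+\E g .
\end{align}
Define $\sigma$-fields $\cF_t$ on $\Omega$, and closed subspaces $\cG_t,\cG_{<t}\subset L^2(\Omega)$ and $\cS_t\subset\cH$, by
\begin{align*}
\cG_{<t}=\overline{\textstyle\sum_{s<t}\cG_s},\qquad \cF_t=\gen(\sK\cG_{<t}),\qquad \cG_t=\overline{\lr^{(t)}L^\infty(\cF_t)},\qquad \cS_t=\overline{\sX^\ast\cG_{<t}} .
\end{align*}
In particular $\cF_0$ is trivial and $\cS_0=\{0\}$. The operators $\sA_\alpha$ act only on the neuron variable, and $\cG_t$ is stable under multiplication by $L^\infty(\cF_t)$. Induction therefore shows that, for almost every neuron,
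\begin{align}\label{eq:member}
\lh_\alpha^{(t)}\in L^2(\cF_t),\qquad \ld_\alpha^{(t)}\in\cG_t,\qquad \lw^{(t)}\in\cS_t,
\end{align}
and that $\lf^{(t)}\in L^2(\cF_t)$. We first identify these spaces, and then show that the neurons fill them.

We use one fact repeatedly. Let $\Gamma$ be a Gaussian isometry and $\cV$ a closed subspace of its domain. If $g$ is a function of $\Gamma\cV$ and of variables independent of the range of $\Gamma$, then
\begin{align}\label{eq:adjoint}
\Gamma^\ast g\in\cV,
\end{align}
because $g$ is independent of $\Gamma v$ for every $v\perp\cV$.

\subsection{Two steps reveal the labels}
\begin{proposition}\label{prop:memory}
The label $Y$ is $\cF_2$-measurable, and $\cG_t=\cG_{<t+1}=L^2(\cF_t)$ for $t\geq2$. For every $t\geq0$, we have $\cF_{t+1}=\gen(\sK\cG_t)$, and $\sK\cG_t$ contains an almost surely nonzero variable.
\end{proposition}
\begin{proof}
(\textbf{Step 1}). As $\lf^{(0)}$ is constant, $\lr^{(0)}$ is a function of $(Z,\xi)$. Put $U=\sK\lr^{(0)}$, so that $\cF_1=\gen(U)$. We have $\sG^\ast\lr^{(0)}\in\spn\mu$ by \eqref{eq:adjoint}, and $\Xi^\ast\mu=0$. By \eqref{eq:K}, $U$ is a function of $(Z,\xi)$ plus the independent nondegenerate Gaussian $\phi^{-1/2}\sG\Xi\lr^{(0)}$. Thus $U$ has a density.

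Let $\Pi$ be the projection on $\cH_1=\spn(\mu,\Xi\lr^{(0)})$, and let $\cB=\gen(\xi,\sG\cH_1)$. Then $\cG_1\subset L^2(\cB)$, and $\sG^\ast$ maps $L^2(\cB)$ into $\cH_1$. For $g\in L^2(\cB)$, \eqref{eq:K} becomes
\begin{align}\label{eq:K2}
\sK g=\phi^{-1}g+Ng+Rg,\qquad Ng=\phi^{-1/2}\sG(I-\Pi)\Xi g .
\end{align}
Here $R$ is a bounded finite-rank operator on $L^2(\cB)$, and the Gaussian family $(Ng)_g$ is independent of $\cB$. The space $\cG_1$ is infinite-dimensional, so it contains some $g\notin\spn\lr^{(0)}$. For this $g$, the variable $Ng$ is nondegenerate, and $\sK g\neq0$ almost surely.

(\textbf{Step 2}). Extend the operators to complex functions by linearity. For bounded real $\chi$ and $j\geq1$, let $g_j^\chi=\lr^{(1)}\chi(U)e^{\mathrm ijU}$. Its real and imaginary parts lie in $\cG_1$. By the Riemann--Lebesgue lemma, $g_j^\chi\to0$ weakly, so $Rg_j^\chi$ and $\Pi\Xi g_j^\chi$ tend to zero in norm. Consequently, as $j\wedge l\to\infty$,
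\begin{align*}
\E\big(Ng_j^\chi\,\overline{Ng_l^{\chi'}}\big)=\phi^{-1}\E\big((\lr^{(1)})^2\chi(U)\chi'(U)e^{\mathrm i(j-l)U}\big)+o(1).
\end{align*}
The same holds without the conjugate, with $j+l$ in place of $j-l$. By Riemann--Lebesgue again, the absolute values of these covariances, averaged over $j,l\leq J$, tend to zero as $J\to\infty$.

Independence from $\cB$ now gives $J^{-1}\sum_{j\leq J}e^{-\mathrm ijU}Ng_j^\chi\to0$ in $L^2$. Wick's formula shows that the variance of $J^{-1}\sum_{j\leq J}Ng_j^\chi\,\overline{Ng_j^1}$ tends to zero. Inserting \eqref{eq:K2}, we obtain, in probability,
\begin{align}
\frac1J\sum_{j\leq J}\sK g_j^\chi\,\overline{\sK g_j^1}&\to\phi^{-2}(\lr^{(1)})^2\chi(U)+\phi^{-1}\E\big((\lr^{(1)})^2\chi(U)\big),\label{eq:decode1}\\
\frac1J\sum_{j\leq J}e^{-\mathrm ijU}\sK g_j^1&\to\phi^{-1}\lr^{(1)}.\label{eq:decode2}
\end{align}
By \eqref{eq:decode1}, $(\lr^{(1)})^2\chi(U)$ is $\gen(\sK\cG_1)$-measurable for every $\chi$. Dividing by the case $\chi=1$ shows that $U$ is measurable too, and hence $\cF_2=\gen(\sK\cG_1)$. By \eqref{eq:decode2}, $\lr^{(1)}$ is $\cF_2$-measurable. So is $Y=\lr^{(1)}+\kappa(\lf^{(1)})$.

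(\textbf{Step 3}). For $t\geq2$, the residual $\lr^{(t)}$ is $\cF_t$-measurable and almost surely nonzero. Thus $\cG_t=L^2(\cF_t)$. This space contains every earlier $\cG_s$, so $\cF_{t+1}=\gen(\sK\cG_t)$ and $U\in\sK\cG_t$.
\end{proof}

\subsection{The overlap recursion}
Let $P_t$ be the projection on $\cS_t$. Define $Q_t=(\langle\mu_i,P_t\mu_j\rangle)_{i,j\leq k}$ and $B_t=\sG P_t\mu$. Then $B_t\sim\cN(0,Q_t)$, and $Z-B_t$ is independent of $\sG\cS_t$.

\begin{proposition}\label{prop:overlap}
For all $t\geq0$ we have $Q_t\prec I_k$ and $Q_{t+1}\preceq\sT(Q_t)$, with equality if $t\geq2$.
\end{proposition}
\begin{proof}
(\textbf{Step 1}). Let $\cB_t=\gen(Y,\sG\cS_t)$. We claim that
\begin{align}\label{eq:claim}
\cF_t\subset\cB_t,\qquad \Xi^\ast\cS_t\subset\cG_{<t}.
\end{align}
Both statements are trivial for $t=0$. Assume them up to time $t$, so that $\cG_{<t+1}\subset L^2(\cB_t)$. For $g\in\cG_t$, \eqref{eq:adjoint} gives $\sG^\ast g\in\spn\mu+\cS_t$. Hence
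\begin{align*}
\Xi^\ast\sX^\ast g=\Xi^\ast\sG^\ast g+\phi^{-1/2}g\in\cG_{<t+1},
\end{align*}
and $\sK g=\sG\sX^\ast g+\phi^{-1/2}\Xi^\ast\sX^\ast g+\E g$ is $\cB_{t+1}$-measurable. This proves \eqref{eq:claim}.

For $t\geq2$, the label $Y$ and all elements of $\sX\cS_t$ and $\cG_{<t}$ are $\cF_t$-measurable. Since $\sG=\sX-\phi^{-1/2}\Xi^\ast$, it follows that $\cF_t=\cB_t$. Thus $\cG_{<t+1}=L^2(\cB_t)$ for $t\geq2$.

(\textbf{Step 2}). If $Q_t\prec I_k$, let $M_t=(I_k-Q_t)^{-1}(Z-B_t)$ and
\begin{align*}
\Theta_tg=\mu^\top\E(M_tg)+\phi^{-1/2}\Xi g,\qquad g\in L^2(\cB_t).
\end{align*}
We prove by induction that $Q_t\prec I_k$ and $\cS_{t+1}=\Theta_t\cG_{<t+1}$.

For $g\in L^2(\cB_t)$, the vector $\sG^\ast g$ lies in $\spn\mu+\cS_t$. Taking inner products with $\mu-P_t\mu$ shows that its component orthogonal to $\cS_t$ is $(\mu-P_t\mu)^\top\E(M_tg)$. Therefore
\begin{align}\label{eq:mod}
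\sX^\ast g-\Theta_tg\in\cS_t .
\end{align}
If $t\geq1$ and $g\in L^2(\cB_{t-1})$, then \eqref{eq:mod} at times $t$ and $t-1$ gives $\Theta_tg-\Theta_{t-1}g\in\cS_t\cap\spn\mu$. This intersection is $\{0\}$ because $Q_t\prec I_k$. Hence $\cS_t=\Theta_t\cG_{<t}$, and \eqref{eq:mod} yields $\cS_t+\sX^\ast\cG_t=\Theta_t(\cG_{<t}+\cG_t)$. As $\Theta_t$ is bounded above and below, taking closures gives $\cS_{t+1}=\Theta_t\cG_{<t+1}$.

Let $\Phi_t$ be the Gram matrix of the projections of the coordinates of $M_t$ on $\cG_{<t+1}$. The range of $\Xi$ is orthogonal to $\mu$, so for $u\in\R^k$,
\begin{align*}
u^\top(I_k-Q_{t+1})u=\min_{g\in\cG_{<t+1}}\Big\{|u-\E(M_tg)|^2+\phi^{-1}\E g^2\Big\}=u^\top(I_k+\phi\,\Phi_t)^{-1}u .
\end{align*}
In particular $Q_{t+1}\prec I_k$, which closes the induction.

(\textbf{Step 3}). The conditional law of $(M_t,Y)$ given $\sG\cS_t$ depends only on $B_t$. So $\E[M_t|\cB_t]=\E[M_t|Y,B_t]$. By Step 1, $\Phi_t\preceq\Phi(Q_t)$, with equality for $t\geq2$.
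\end{proof}

\subsection{Propagation of full support}
Let $\cU\subset L^2(\Omega)$ and $\cV\subset L^2(\Omega_\alpha)$ be closed subspaces. We use two notions.
\begin{itemize}
\item A field $z$ is \emph{new on $\cU$ over $\cV$} if it takes values in $\cU$ and $z[\psi]\notin\cV$ for every nonzero $\psi\in\cU$.
\item A field \emph{fills $\cU$ given $\cP$}, where $\cP$ is a $\sigma$-field on $\Omega_\alpha$, if its conditional law is almost surely Gaussian with support $\cU$. Here $\cU$ may be $\cP$-measurable.
\end{itemize}

\begin{lemma}\label{lem:fill}
Let $z$ be new on $\cU$ over $\cV$, and let $\Gamma$ be a Gaussian isometry on $L^2(\Omega_\alpha)$. Let $\cP$ be generated by $\Gamma\cV$ and by variables independent of the range of $\Gamma$. Then $\Gamma z+z_0$ fills $\cU$ given $\cP$, for every $\cP$-measurable field $z_0$ with values in $\cU$.
\end{lemma}
\begin{proof}
Split $z=z'+z''$ by projecting in the neuron variable on $\cV$ and $\cV^\perp$. Then $\Gamma z'$ is $\cP$-measurable, and $\Gamma z''$ is a centered Gaussian element of $\cU$ independent of $\cP$. For nonzero $\psi\in\cU$, the variance of $(\Gamma z'')[\psi]$ is $\mathrm{dist}(z[\psi],\cV)^2>0$. A Gaussian measure with injective covariance on a separable Hilbert space has full support.
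\end{proof}

Let $\mathbb B$ be the nonempty set of $b\in\R$ such that $\sigma$ is $C^1$ near $b$ and $\sigma'(b)\neq0$.

\begin{lemma}\label{lem:ridge}
Let $\cU\subset L^2(\Omega)$ be a linear space that contains an almost surely nonzero variable, and let $\psi\in L^2(\gen(\cU))$. If
\begin{align}\label{eq:ridge}
\E\big(\psi\,\sigma(b+V)\big)=\sigma(b)\E\psi\qquad\text{for all }b\in\mathbb B,\ V\in\cU,
\end{align}
then $\psi=0$.
\end{lemma}
\begin{proof}
Fix $V\in\cU$, and consider the signed measure $\nu=\E(\psi\,\mathbf 1\{V\in\cdot\})-(\E\psi)\delta_0$ on $\R$. It has total mass zero. We show that $\nu=0$.

Suppose $\sigma$ is constant on no interval. Then $\mathbb B$ is dense, so $\int\sigma(b+sv)\,\nu(\mathrm dv)=0$ for all real $b,s$. The same holds with $\sigma$ replaced by $\sigma(\cdot+c)-\sigma$, which is bounded, and is nonconstant for some $c$. By \cite[Theorem 5]{Hor91}, a finite signed measure is zero if it annihilates all such affine reparametrizations of one bounded nonconstant function.

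Suppose instead that $\sigma(x)-x_+=o(|x|)$. Then there are $b_j\in\mathbb B$ with $b_j\to\infty$. Apply \eqref{eq:ridge} to $(b_j,b_jV/b)$ with $b>0$, and divide by $b_j$. In the limit, $\int((b+v)_+-b)\,\nu(\mathrm dv)=0$. The right derivative in $b$ gives $\nu((-\infty,-b))=0$ for all $b>0$. Using $-V$ as well, we see that $\nu$ vanishes off the origin. Hence $\nu=0$.

In both cases $\E(\psi e^{\mathrm iV})=\E\psi$ for all $V\in\cU$. For an almost surely nonzero $V$, we also have $\E\psi=-\nu(\{0\})=0$. The functions $e^{\mathrm iV}$ are total in $L^2(\gen(\cU))$, so $\psi=0$.
\end{proof}

Next we record which directions of the hidden weights have been probed. Let $\cX_\alpha^t$ and $\cD_\alpha^t$ be the closed spans in $L^2(\Omega_\alpha)$ of the variables $\ls_\alpha^{(s)}[\psi]$ and $\ld_\alpha^{(s)}[\psi]$, over $s\leq t$ and $\psi\in L^2(\Omega)$. Both are $\{0\}$ for $t=-1$. On $\Omega_\alpha$, define
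\begin{align*}
\cP_\alpha^t=\gen\big(\lb_\alpha^{(0)},\ \la^{(0)},\ \Gamma_\alpha\cX_{\alpha-1}^{t-1},\ \Lambda_{\alpha+1}\cD_{\alpha+1}^{t-1}\big),\qquad \cP_\alpha^{t+}=\cP_\alpha^t\vee\gen(\Gamma_\alpha\cX_{\alpha-1}^t),
\end{align*}
omitting objects that do not exist in layer $\alpha$. In particular $\cP_1^{t+}=\cP_1^t$.

\begin{lemma}\label{lem:adapted}
The variables $\lb_\alpha^{(t)}$, $\la^{(t)}$ and $\lw^{(t)}$ are $\cP^t_\alpha$-measurable in their respective layers. The field $\lh_\alpha^{(t)}$ is $\cP_\alpha^{t+}$-measurable, and $\ld_\alpha^{(t)}$ is $\cP_\alpha^{t+1}$-measurable. For $1<\alpha<L$,
\begin{align}
\lh_\alpha^{(t)}-\Gamma_\alpha\ls_{\alpha-1}^{(t)}\ \text{ and }\ \tilde\lh_\alpha^{(t)}-\Gamma_\alpha\tilde\ls_{\alpha-1}^{(t)}\quad&\text{are $\cP_\alpha^t$-measurable},\label{eq:fwd}\\
\sA_\alpha^{(t),\ast}\ld_\alpha^{(t)}-\Lambda_\alpha\ld_\alpha^{(t)}\quad&\text{is $\cP_{\alpha-1}^{t+}$-measurable}.\label{eq:bwd}
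\end{align}
\end{lemma}
\begin{proof}
We use induction in the order of computation. The operator $\sA_\alpha^{(t)}-\sA_\alpha^{(0)}$ has range in $\cD_\alpha^{t-1}$, and its adjoint has range in $\cX_{\alpha-1}^{t-1}$.

The fields $\ls_{\alpha-1}^{(t)}$ and $\tilde\ls_{\alpha-1}^{(t)}$ depend on the range of $\Lambda_\alpha$ only through $\Lambda_\alpha\cD_\alpha^{t-1}$. By \eqref{eq:adjoint}, $\Lambda_\alpha^\ast$ maps them into $L^2(\Omega)\otimes\cD_\alpha^{t-1}$, whose elements are $\cP_\alpha^t$-measurable. This gives \eqref{eq:fwd}.

Similarly, $\ld_\alpha^{(t)}$ depends on the range of $\Gamma_\alpha$ only through $\Gamma_\alpha\cX_{\alpha-1}^t$. So $\Gamma_\alpha^\ast\ld_\alpha^{(t)}\in L^2(\Omega)\otimes\cX_{\alpha-1}^t$, which gives \eqref{eq:bwd}. The other claims follow from Definition \ref{def:limit}.
\end{proof}

The next proposition is the core of the argument. It is here that $L\geq3$ is needed.

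\begin{proposition}\label{prop:support}
For every $t\geq0$ the following hold.
\begin{enumerate}
\item For $1<\alpha<L$, the field $\lh_\alpha^{(t)}$ fills $L^2(\cF_t)$ given $\cP_\alpha^t$.
\item The field $\ld_1^{(t)}$ fills the closure of $\sigma'(\lh_1^{(t)})\cG_t$ given $\cP_1^t$.
\end{enumerate}
\end{proposition}
\begin{proof}
Assume both claims at all times before $t$. We follow one forward pass and one backward pass.

(\textbf{Step 1}: the first layer). We show that $\ls_1^{(t)}$ is new on $L^2(\cF_t)$ over $\cX_1^{t-1}$. For $t=0$, this says only that $\sigma(\lb_1^{(0)})$ is not the zero variable.

Let $t\geq1$, and suppose that $\psi\in L^2(\cF_t)$ satisfies $\ls_1^{(t)}[\psi]\in\cX_1^{t-1}$. Then
\begin{align*}
\ls_1^{(t)}[\psi]=\E\Big(\psi\,\sigma\big(\lh_1^{(t-1)}+\eta_1^{(t-1)}\sK\ld_1^{(t-1)}\big)\Big)
\end{align*}
is $\cP_1^{t-1}$-measurable, as is $\lh_1^{(t-1)}$. The right side is continuous in $\ld_1^{(t-1)}$, so it must be constant on the conditional support of that field. By (2) at time $t-1$, almost every neuron satisfies
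\begin{align}\label{eq:const}
\E\Big(\psi\,\sigma\big(\lh_1^{(t-1)}+\sK(\sigma'(\lh_1^{(t-1)})g)\big)\Big)=\E\big(\psi\,\sigma(\lh_1^{(t-1)})\big)\quad\text{for all }g\in\cG_{t-1}.
\end{align}
Fix $b\in\mathbb B$. Each conditional support in (2) contains the origin. By successive conditioning, the set of neurons
\begin{align}\label{eq:quiet}
E_\epsilon=\big\{|\lb_1^{(0)}-b|<\epsilon,\ \|\ld_1^{(s)}\|_{L^2(\Omega)}<\epsilon\text{ for all }s<t-1\big\}\in\cP_1^{t-1}
\end{align}
has positive measure for every $\epsilon>0$. As $\epsilon\to0$, \eqref{eq:first} gives $\lh_1^{(t-1)}\to b$ in $L^2(\Omega)$, uniformly on $E_\epsilon$. Since $\sigma'$ is bounded and continuous at $b$, also $\sigma'(\lh_1^{(t-1)})g\to\sigma'(b)g$ for each $g$.

Passing to the limit in \eqref{eq:const} along such neurons yields \eqref{eq:ridge} with $\cU=\sK\cG_{t-1}$. By Proposition \ref{prop:memory} and Lemma \ref{lem:ridge}, $\psi=0$.

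(\textbf{Step 2}: the forward pass). Let $1<\alpha<L$, and suppose that $\ls_{\alpha-1}^{(t)}$ is new on $L^2(\cF_t)$ over $\cX_{\alpha-1}^{t-1}$. By \eqref{eq:member}, \eqref{eq:fwd} and Lemma \ref{lem:fill}, $\lh_\alpha^{(t)}$ fills $L^2(\cF_t)$ given $\cP_\alpha^t$.

For nonzero $\psi\in L^2(\cF_t)$, choose $E\in\cF_t$ with $\E(\psi\mathbf 1_E)\neq0$, and numbers $c,c'$ with $\sigma(c)\neq\sigma(c')$. The continuous map $h\mapsto\E(\psi\sigma(h))$ takes different values at the two functions
\begin{align}\label{eq:two}
h=c\qquad\text{and}\qquad h=c+(c'-c)\mathbf 1_E .
\end{align}
Therefore
\begin{align}\label{eq:notmeas}
\ls_\alpha^{(t)}[\psi]\ \text{ is not $\cP_\alpha^t$-measurable.}
\end{align}
All elements of $\cX_\alpha^{t-1}$ are $\cP_\alpha^t$-measurable, so $\ls_\alpha^{(t)}$ is new on $L^2(\cF_t)$ over $\cX_\alpha^{t-1}$. Induction on $\alpha$ proves (1).

(\textbf{Step 3}: the last hidden layer). First, $\la^{(t)}$ is not the zero variable. This is clear for $t=0$. For $t\geq1$,
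\begin{align*}
\la^{(t)}=\la^{(t-1)}+\eta_L^{(t-1)}\ls_{L-1}^{(t-1)}[\psi_0],\qquad \psi_0=\E[\lr^{(t-1)}|\cF_{t-1}].
\end{align*}
If $\psi_0=0$, then $\la^{(t)}=\la^{(t-1)}$. Otherwise \eqref{eq:notmeas} at time $t-1$ shows that $\la^{(t)}$ is not $\cP_{L-1}^{t-1}$-measurable. In either case it is nonzero.

Now let $\psi\in\cG_t$ be nonzero. By the definition of $\cG_t$, there is $E\in\cF_t$ with $\E(\psi\lr^{(t)}\mathbf 1_E)\neq0$. Choose continuity points $c,c'$ of $\sigma'$ with $\sigma'(c)\neq\sigma'(c')$. The map $J(h)=\E(\psi\lr^{(t)}\sigma'(h))$ is continuous at both functions in \eqref{eq:two}, and takes different values at them. By (1),
\begin{align*}
\ld_{L-1}^{(t)}[\psi]=\la^{(t)}J(\lh_{L-1}^{(t)})
\end{align*}
has a nondegenerate conditional law given $\cP_{L-1}^t$ wherever $\la^{(t)}\neq0$. Hence $\ld_{L-1}^{(t)}$ is new on $\cG_t$ over $\cD_{L-1}^{t-1}$.

(\textbf{Step 4}: the backward pass). Let $1<\alpha<L$, and suppose that $\ld_\alpha^{(t)}$ is new on $\cG_t$ over $\cD_\alpha^{t-1}$. By \eqref{eq:bwd} and Lemma \ref{lem:fill}, $\sA_\alpha^{(t),\ast}\ld_\alpha^{(t)}$ fills $\cG_t$ given $\cP_{\alpha-1}^{t+}$. The bounded multiplier $\sigma'(\lh_{\alpha-1}^{(t)})$ is $\cP_{\alpha-1}^{t+}$-measurable. So $\ld_{\alpha-1}^{(t)}$ fills the closure of $\sigma'(\lh_{\alpha-1}^{(t)})\cG_t$ given $\cP_{\alpha-1}^{t+}$. For $\alpha=2$, this is (2).

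If $\alpha>2$, let $\psi\in\cG_t$ be nonzero. By (1), $\lh_{\alpha-1}^{(t)}$ lies in any given neighborhood of a constant $b\in\mathbb B$ with positive probability. Thus $\E(\sigma'(\lh_{\alpha-1}^{(t)})\psi^2)\neq0$ with positive probability. On this event $\ld_{\alpha-1}^{(t)}[\psi]$ has positive conditional variance. Hence $\ld_{\alpha-1}^{(t)}$ is new on $\cG_t$ over $\cD_{\alpha-1}^{t-1}$, and the argument continues down to $\alpha=2$.
\end{proof}

\subsection{Consequences}
\begin{proposition}\label{prop:conseq}
The following hold.
\begin{enumerate}
\item For all $t$, $\alpha$ and $c\in\R$, we have $\lh_\alpha^{(t)}\neq c$ almost everywhere on $\Omega\times\Omega_\alpha$.
\item For $t\geq3$, the law of $\lw^{(t)}$ has support $\cS_t$.
\item For $t\geq3$, the functions $\langle\beta,\tilde\ls_{L-1}^{(t)}\rangle_{L^2(\Omega_{L-1})}$, with $\beta\in L^2(\Omega_{L-1})$, form a dense subspace of $L^2(\gen(\sG\cS_t))$.
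\end{enumerate}
\end{proposition}
\begin{proof}
(1). Let $z$ be a Gaussian element of $L^2(\Omega)$ whose support is a linear space $\cU$. By its Karhunen--Lo\`eve expansion, $z(\omega)$ is Gaussian for almost every $\omega$, and all elements of $\cU$ vanish almost everywhere on the set where its variance is zero.

For $\alpha>1$, apply this conditionally to $\lh_\alpha^{(t)}$. Since $1\in L^2(\cF_t)$, the conditional variance is positive almost everywhere. For $\alpha=1$, apply it to $\lh_1^{(t)}-\lh_1^{(t-1)}$ given $\cP_1^{t-1}$. At almost every $\omega$, this increment is either zero or has a conditional density. The claim follows by induction from $\lh_1^{(0)}=\lb_1^{(0)}$.

(2). The support lies in $\cS_t$ by \eqref{eq:member}. Take $g\in\cG_{t-1}$ and $b\in\mathbb B$. The conditional support of $\lw^{(t)}$ given $\cP_1^{t-1}$ contains
\begin{align*}
\lw^{(t-1)}+\sX^\ast\big(\sigma'(\lh_1^{(t-1)})g\big)/\sigma'(b).
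\end{align*}
On the sets $E_\epsilon$ of \eqref{eq:quiet}, this point tends uniformly to $\sX^\ast g$ as $\epsilon\to0$. So the support contains $\sX^\ast\cG_{t-1}$, which is dense in $\cS_t$ by Proposition \ref{prop:memory}.

(3). Put $\tilde\sK g=\sG\sX^\ast g+\E g$. Then \eqref{eq:first} holds for $\tilde\lh_1^{(t)}$ with $\tilde\sK$ in place of $\sK$. The space $\tilde\sK\cG_{t-1}$ generates $\tilde\cF=\gen(\sG\cS_t)$ and contains the nondegenerate Gaussian $\tilde\sK\lr^{(0)}$. All test fields at time $t$ take values in $L^2(\tilde\cF)$.

Suppose $\psi\in L^2(\tilde\cF)$ and $\tilde\ls_1^{(t)}[\psi]\in\cX_1^{t-1}$. As in \eqref{eq:const}, almost every neuron satisfies
\begin{align*}
\E\Big(\psi\,\sigma\big(\tilde\lh_1^{(t-1)}+\tilde\sK(\sigma'(\lh_1^{(t-1)})g)\big)\Big)=\E\big(\psi\,\sigma(\tilde\lh_1^{(t-1)})\big)\quad\text{for all }g\in\cG_{t-1}.
\end{align*}
On $E_\epsilon$, both $\lh_1^{(t-1)}$ and $\tilde\lh_1^{(t-1)}$ tend to $b$, so Lemma \ref{lem:ridge} gives $\psi=0$. Thus $\tilde\ls_1^{(t)}$ is new on $L^2(\tilde\cF)$ over $\cX_1^{t-1}$.

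By \eqref{eq:fwd}, Step 2 in the proof of Proposition \ref{prop:support} applies to the test fields, with $\tilde\cF$ in place of $\cF_t$. It gives $\tilde\ls_{L-1}^{(t)}[\psi]\neq0$ for every nonzero $\psi\in L^2(\tilde\cF)$. The subspace in (3) therefore has trivial orthogonal complement.
\end{proof}

\section{Proofs for Section \ref{sec:main}}\label{sec:proofs}

\subsection{Convergence of the trajectory}
By (A5) and Lemma \ref{lem:generic}, the results of Section \ref{sec:limit} apply. By (A4), $\sqrt nW_1^{(0)}\lto0$. Write each hidden weight matrix as $W_\alpha^{(0)}+C_\alpha^{(t)}/q$. Multiplication by the first term is a basic operator. Multiplication by the second is a matrix product with the shared index integrated out, and so is each update of $C_\alpha^{(t)}$.

Every operation in the forward pass, in the backward pass and in \eqref{def:gd} is therefore covered by Lemma \ref{lem:calculus}. For the factors $\sigma'(H_\alpha)$, the required continuity follows from Proposition \ref{prop:conseq}(1). By induction, all quantities converge in the sense of $\lto$ to their counterparts in Definition \ref{def:limit}. In particular,
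\begin{align}\label{eq:conv}
\sqrt nW_1^{(t)}\lto\lw^{(t)},\qquad \sigma\big(h_{L-1}^{(t)}(\cdot)\big)\lto\tilde\ls_{L-1}^{(t)},
\end{align}
where the second matrix is indexed by the test space and $[q]$. Programs on the data and programs on the neurons share no basic operator. This is why no relation between $n$ and $q$ is needed.

\subsection{Proof of Theorem \ref{thm:error}}
Proposition \ref{prop:overlap} and Lemma \ref{lem:mono} give $0\preceq Q_2\preceq Q_2^\ast$, the recursion, and $Q_{t-2}^\ast\preceq Q_t\preceq Q_t^\ast$. It remains to identify the limit of the test error.

The operator norms of the hidden weight matrices are $O_{\Prob}(1)$, as are $\|W_1^{(t)}\|_F/\sqrt q$ and the normalized norms of the biases. Hence $\|F_t(x)\|\leq C_n(1+\|W_1^{(t),\top}x\|/\sqrt q)$ with $C_n=O_{\Prob}(1)$, and so $\E_{\mathrm{new}}\|F_t\|^4=O_{\Prob}(1)$. The held-out averages of $F_tF_t^\top$ and $YF_t$ are therefore within $O_{\Prob}(m_0^{-1/2})$ of their population values, in Frobenius and Euclidean norm. For fixed $\lambda$, it follows that $\Etest^{(t)}(\lambda)$ differs by $o_{\Prob}(1)$ from the error of population ridge regression. That error equals
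\begin{align*}
\lambda^2\big\|(T_nT_n^\ast+\lambda)^{-1}Y_{\mathrm{new}}\big\|_{L^2}^2,\qquad T_n\beta=\beta^\top F_t(\cdot).
\end{align*}

Let $T\beta=\langle\beta,\tilde\ls_{L-1}^{(t)}\rangle_{L^2(\Omega_{L-1})}$. By \eqref{eq:conv} and Lemma \ref{lem:calculus}(1), the Hilbert--Schmidt norm of $T_n$ converges, and $\langle Y_{\mathrm{new}},(T_nT_n^\ast)^jY_{\mathrm{new}}\rangle\to\langle Y,(TT^\ast)^jY\rangle$ for each $j\geq0$. Polynomial approximation on a bounded interval gives
\begin{align*}
\Etest^{(t)}(\lambda)\to e_t(\lambda)=\lambda^2\|(TT^\ast+\lambda)^{-1}Y\|^2\qquad\text{in probability.}
\end{align*}
As $\lambda\downarrow0$, $e_t(\lambda)$ tends to the squared distance from $Y$ to the range of $T$. By Proposition \ref{prop:conseq}(3), this is
\begin{align*}
\E\big(Y-\E[Y|\sG\cS_t]\big)^2=\E\big(Y-\E[Y|B_t]\big)^2=\Err(Q_t).
\end{align*}
\qed

\subsection{Proof of Corollary \ref{cor:finite}}
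For large $t$, choose $\lambda$ with $e_t(\lambda)<\Eamp+\epsilon$. Suppose no pair $(s,q_0)$ works. Then there are $q_j\to\infty$, $n_j\to\infty$ and initializations with $\|W_1^{(0)}\|_F^2\leq q_j/j$ for which the probability in question exceeds $\epsilon$. This sequence satisfies Assumption \ref{assump}, contradicting Theorem \ref{thm:error}. \qed

\subsection{Proof of Theorem \ref{thm:neurons}}
(1). By Lemma \ref{lem:calculus}, the columns of $\sqrt nV_j$ converge in the sense of $\lto$ to those of
\begin{align*}
\mathsf V_j=\sX^\ast g_j(Y,\sX\mathsf V_1,\ldots,\sX\mathsf V_{j-1}).
\end{align*}
We claim that the latter lie in $\cS_{j+2}$. If this holds for all smaller indices, then the arguments of $g_j$ are $\cF_{j+1}$-measurable, because $Y$ is $\cF_2$-measurable. So the coordinates of $g_j(\cdots)$ lie in $L^2(\cF_{j+1})=\cG_{j+1}$, and the claim follows.

Thus $\sqrt nv\lto\mathsf v\in\cS_t$. By \eqref{eq:conv} and Lemma \ref{lem:calculus}(4), the empirical law of the Euclidean distance $\|w-v\|$ over the neurons converges to the law of $\|\lw^{(t)}-\mathsf v\|_\cH$. By Proposition \ref{prop:conseq}(2), this law gives positive mass to $[0,\epsilon)$.

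(2). In the same way, the empirical law of $(\mu_\ast^\top w,\|w\|)$ converges to the law of $(\langle\mu,\lw^{(t)}\rangle,\|\lw^{(t)}\|_\cH)$. The point $P_t(\mu^\top u)$ lies in the support of $\lw^{(t)}$, and there this pair equals $(Q_tu,(u^\top Q_tu)^{1/2})$. \qed

\subsection{Proof of Corollary \ref{cor:threshold}}
Since $\Phi(0)=\E(\E[Z|Y])^2>0$, we have $Q_3\geq Q_1^\ast>0$. Let $\chi=\E[Z^2-1|Y]$ and $c=\E\chi^2=\phi_c^{-1}$. In Definition \ref{def:amp}, for $Q\in(0,1)$,
\begin{align*}
\E[MB|Z,\xi]=Q(Z^2-1),\qquad \E[B^2|Z,\xi]=Q(1-Q)+Q^2Z^2 .
\end{align*}
Moreover $\E(\chi^2Z^2)\leq(\E(Z^2-1)^4\,\E Z^4)^{1/2}=\sqrt{180}<14$. With $\gamma=Q/(1-Q)$, the Cauchy--Schwarz inequality gives
\begin{align*}
\Phi(Q)\geq\frac{(\E M\chi B)^2}{\E\chi^2B^2}\geq\frac{c^2\gamma}{c+14\gamma}.
\end{align*}
The sequence $\gamma_t=Q_t^\ast/(1-Q_t^\ast)$ is nondecreasing, is positive for $t\geq1$, and satisfies $\gamma_{t+1}=\phi\,\Phi(Q_t^\ast)$. If its limit $\gamma_\infty$ is finite, then $c+14\gamma_\infty\geq\phi c^2$. Since $\lim_tQ_t=\lim_tQ_t^\ast$, this is the stated bound. \qed

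\end{document}
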